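\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\epsilon}
\newcommand{\size}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Cbar}{\overline{\mathcal{C}}}
\newcommand{\Scal}{\mathcal{S}}
\DeclareMathOperator{\tow}{tow}

\title{$k$-means with a tolerance terminates independently of the input size,\\ but may need a tower of iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We settle the following question: ``If $k$-means is stopped once its centers barely \emph{move}, is the number of iterations bounded independently of the size of the input?'' This stopping condition is the tolerance test of scikit-learn (sklearn). Schwartzman gave a positive answer for mini-batch $k$-means with large batches and a specially chosen learning rate.

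We show that the answer is positive for \emph{every} batch size, \emph{every} learning rate and every initialization, and in particular for Lloyd's algorithm. For data in $[0,1]^d$ and tolerance $\eps$, the expected number of iterations is at most an explicit function of $k$, $d$ and $\eps$.

This function is an iterated tower, and we prove that no elementary function can replace it. In every dimension $d\ge3$, Lloyd's algorithm may need a number of iterations that is a tower of $\lfloor (k-3)/2\rfloor$ exponentials with $\Omega((d/\eps)^{1/4})$ on top. For fixed $k$, our instances have size polynomial in the number of iterations. By comparison, a threshold on the improvement of the \emph{cost} stops Lloyd's algorithm after $O(d/\eps)$ iterations.
\end{abstract}

\section{Introduction}
Implementations of $k$-means rarely wait for exact convergence. In sklearn \cite{sklearn}, for example, the algorithm stops when the total squared displacement of the centers in one iteration falls below a tolerance. One would expect such a test to bound the number of iterations regardless of how many points are clustered. The difficulty is that a center with a tiny cluster can travel far while leaving the cost almost unchanged. We show that a bound nevertheless exists, and that every such bound is non-elementary.

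\paragraph{Problem statement}
The input is a dataset $X$ of $n$ points in $[0,1]^d$, possibly with repetitions, and an integer $k$. The $k$-means cost of a tuple $\Ccal$ of $k$ centers is
\[
\frac1n\sum_{x\in X}\min_{c\in\Ccal}\norm{x-c}^2 .
\]
We ask how many iterations the standard heuristics for this cost perform before they stop.

\paragraph{Lloyd's algorithm and mini-batch $k$-means}
An iteration of Lloyd's algorithm \cite{Lloyd82} assigns each point to its nearest center and moves each center to the mean of its cluster. Mini-batch $k$-means \cite{Sculley10} assigns only a random batch of $b$ points, and moves each center a fraction of the way towards the mean of its batch points. This fraction is the \emph{learning rate}. Lloyd's algorithm is the case where the batch is all of $X$ and the learning rate is $1$.

\paragraph{Early stopping}
There are two natural ways to use a threshold $\eps>0$. The \emph{cost test} stops when an iteration improves the cost on its batch by less than $\eps$. The \emph{movement test} stops when the squared displacements of the centers sum to less than $\eps$. This paper is about the movement test.

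\paragraph{Related work}
The closest work is that of Schwartzman \cite{Schwartzman23}, who looked for termination guarantees that do not grow with the input. He uses the learning rate $\sqrt{b^j/b}$, where $b^j$ is the number of batch points assigned to center $j$. With this rate he shows that, with high probability, the cost test stops the algorithm within $O(d/\eps)$ iterations if $b=\widetilde\Omega((d/\eps)^2)$. He also shows that the movement test stops it within $O((d/\eps)^{1.5}\sqrt k)$ iterations if $b=\widetilde\Omega(k(d/\eps)^3)$. The second result relies on the fact that this learning rate slows down small clusters, so it does not apply to Lloyd's algorithm. Jourdan and Schwartzman \cite{JS24} extend the analysis of the cost test to kernels, and Chen et al.\ \cite{Chen25} give one-step guarantees in terms of the smallest cluster size. Pokojovy, Jobe and Lacoste-Julien \cite{PJL26} obtain the $O(1/\eps)$ bound for Lloyd's algorithm with the cost test from a Frank--Wolfe interpretation.

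Convergence of the centers has been studied for a fixed dataset or density \cite{EJR08,TangM17,SMD22,PCP24}. These results are asymptotic or involve constants that depend on the data. The number of iterations of Lloyd's algorithm until exact convergence is at most $n^{O(kd)}$ \cite{IKI94}, and is polynomial in the smoothed setting \cite{AMR11}. The lower bounds of Arthur and Vassilvitskii \cite{AV06} and Vattani \cite{Vattani11} also concern exact convergence, and are singly exponential in the number of centers. We are not aware of an earlier bound independent of $n$ for Lloyd's algorithm with the movement test.

\paragraph{Our results}
Let $\tow_0(t)=t$ and $\tow_{r+1}(t)=2^{\tow_r(t)}$. As a warm-up, Section~\ref{sec:warm} records what the usual cost argument gives for Lloyd's algorithm with the movement test: $nd/\eps+1$ iterations.

In Section~\ref{sec:upper} we remove the dependence on $n$ (Theorem~\ref{thm:upper}). There is an explicit number $U(k,d,\eps)$ such that Lloyd's algorithm stops within $U(k,d,\eps)$ iterations on every dataset and from every initialization. Mini-batch $k$-means stops within $2U(k,d,\eps)$ iterations in expectation. This holds for every batch size $b\ge1$ and all learning rates in $[0,1]$, even if an adaptive adversary chooses them. We assume nothing about cluster sizes.

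In Section~\ref{sec:lower} we show that for $k\ge5$, $d\ge 3$ and $d/\eps$ above an absolute constant, Lloyd's algorithm may need
\[
T=\tow_{\lfloor (k-3)/2\rfloor}\big(\Omega((d/\eps)^{1/4})\big)
\]
iterations on a dataset of size $T^{O(k)}$ (Theorem~\ref{thm:lower}). The same holds for mini-batch $k$-means with learning rate $1$ and a large batch. Already five centers in three dimensions rule out every bound polynomial in $1/\eps$ and $\log n$. For $d=3$ and a small constant $\eps$, the worst case is finite for each $k$ but is not bounded by any elementary function of $k$. Thus the choice of learning rate in \cite{Schwartzman23} makes the difference between a polynomial and a tower.

Our two bounds do not match: the lower bound is a tower and the upper bound is an iterated tower. Section~\ref{sec:sklearn} relates both to sklearn.

\paragraph{Techniques}
The upper bound shows that a long execution contains a shorter one in which the centers nearly satisfy one more polynomial equation. It combines a Poincar\'e recurrence count, the standard lifting of spheres to hyperplanes, and a pigeonhole argument over widely separated scales, as in the strong regularity lemma \cite{AFKS00}. The lower bound is a chain of gadgets in which each gadget resets its neighbor, a design that goes back to \cite{AV06,Vattani11}. In those constructions an additional gadget doubles the running time. In ours it exponentiates it.

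\section{Preliminaries}
\label{sec:prelims}
We largely follow the notation of \cite{Schwartzman23}. Datasets and batches are tuples, and copies of a point count as different elements. We write $[k]=\{1,\dots,k\}$ and $\Delta(x,y)=\norm{x-y}^2$, and $cm(S)$ is the mean of a nonempty tuple $S$. For centers $\Ccal=(\Ccal^j)_{j\in[k]}$ and any point $x$, let $f_x(\Ccal)=\min_j\Delta(x,\Ccal^j)$.

The centers at time $i$ are $\Ccal_i$. Assigning each point to its nearest center in $\Ccal_i$, with ties going to the smallest index, partitions $X$ into clusters $X_i^j$ and the batch $B_i$ into parts $B_i^j$. We analyze Algorithm~\ref{alg}, in exact arithmetic. Its learning rates may depend on the whole history, including the current batch.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{$k$-means with the movement test}
\label{alg}
Start from arbitrary centers $\Ccal_0\subseteq[0,1]^d$\;
\For{$i=0,1,2,\dots$}{
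Let $B_i=X$ (full batch), or let $B_i$ be $b$ independent uniform samples from $X$\;
\For{$j\in[k]$}{
\lIf{$B_i^j$ is empty}{$\Ccal_{i+1}^j=\Ccal_i^j$}
\lElse{$\Ccal_{i+1}^j=(1-\alpha_i^j)\Ccal_i^j+\alpha_i^j\,cm(B_i^j)$ for some $\alpha_i^j\in[0,1]$}
}
\lIf{$\sum_{j\in[k]}\Delta(\Ccal_i^j,\Ccal_{i+1}^j)<\eps$}{return $\Ccal_{i+1}$}
}
\end{algorithm}

We use two standard facts. For every nonempty tuple $S$ and point $c$ (see, e.g., \cite{Kanungo04}),
\begin{equation}\label{eq:mean}
\sum_{x\in S}\Delta(x,c)=\sum_{x\in S}\Delta(x,cm(S))+\size{S}\Delta(cm(S),c).
\end{equation}
If $x,c,c'$ lie in a set of diameter $\Gamma$, then
\begin{equation}\label{eq:lip}
\size{\Delta(x,c)-\Delta(x,c')}\le2\Gamma\norm{c-c'}.
\end{equation}
We also need a simple sampling bound.

\begin{lemma}\label{lem:sample}
Let $S$ be a tuple of diameter at most $\Gamma$. In each of $b$ independent trials, with probability $p>0$, we add a uniformly random element of $S$ to an initially empty tuple $B$. Then for every $\xi>0$,
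\[
\Pr\big[B\text{ is nonempty and }\norm{cm(B)-cm(S)}>\xi\big]\le\frac{2\Gamma^2}{bp\xi^2}.
\]
\end{lemma}
\begin{proof}
Given a value $\size{B}\ge1$, the expectation of $\Delta(cm(B),cm(S))$ is at most $\Gamma^2/\size{B}\le2\Gamma^2/(\size{B}+1)$. Since $\size{B}$ is binomial, $E[1/(\size{B}+1)]\le1/(bp)$. Markov's inequality gives the claim.
\end{proof}

\section{Warm-up: a bound that depends on the input size}
\label{sec:warm}
\begin{observation}\label{obs:warm}
Lloyd's algorithm with the movement test stops within $nd/\eps+1$ iterations.
\end{observation}
\begin{proof}
By \eqref{eq:mean}, iteration $i$ lowers the cost by at least
\begin{equation}\label{eq:warm}
\sum_{j\in[k]}\frac{|X_i^j|}{n}\,\Delta(\Ccal_i^j,\Ccal_{i+1}^j).
\end{equation}
Only centers with nonempty clusters move, so this is at least $\eps/n$ unless the algorithm stops. The cost lies in $[0,d]$.
\end{proof}

\paragraph{Towards a bound independent of $n$}
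The factor $n$ appears because the cost averages over all points, including those whose centers are at rest. In the next section we sum only over the points whose centers move noticeably. Their number then cancels from both sides of the inequality.

\section{Main results: the upper bound}
\label{sec:upper}

\paragraph{Section preliminaries}
We scale the cube to $K=[0,1/\sqrt d]^d$, which has diameter $1$ and lies in the unit ball. In an iteration that does not stop, some center now moves at least $\delta=\sqrt{\eps/(kd)}$. Let $s_i^j=\norm{\Ccal_{i+1}^j-\Ccal_i^j}$.

For a positive integer $L$, an \emph{$L$-run} is a sequence $\Ccal_0,\dots,\Ccal_L$ of $k$-tuples in $K$, together with a dataset $X\subseteq K$, such that for all $0\le i<L$:
\begin{enumerate}
\item If $X_i^j$ is empty then $\Ccal_{i+1}^j=\Ccal_i^j$. Otherwise $\Ccal_{i+1}^j$ is within distance $1/L$ of the segment from $\Ccal_i^j$ to $cm(X_i^j)$.
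\item $\max_j s_i^j\ge\delta$.
\end{enumerate}
Any $L'+1$ consecutive tuples of an $L$-run form an $L'$-run. Define
\[
D=\binom{k+d+1}{k},\qquad L_0=2^{k+3}kD+\lceil1/\delta\rceil,\qquad F(L)=\tow_{L^4}(L),
\]
and let $F^{(r)}$ be the $r$-fold iterate of $F$. Since $D\ge d+2$, we have $L_0\ge\max\{48,\,16kd,\,8k^2d\}$. We will show that no $F^{(D)}(L_0)$-run exists.

\paragraph{Proof outline}
In a long run the centers return close to an earlier position, although the moving clusters keep lowering their cost. We deduce that some point $x$ is closer to the centers than it was before, and that its distance to them almost never increases during a long window (Lemma~\ref{lem:witness}). On a shorter window this distance is almost constant, so there is always a center near one fixed sphere around $x$. It need not be the same center at all times. We therefore express this as a polynomial equation that is symmetric in the centers. The equation failed earlier, so it is independent of those that held throughout the run (Lemma~\ref{lem:flat}). There is room for only $D$ independent equations.

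We start with a local version of \eqref{eq:warm}.

\begin{lemma}\label{lem:descent}
Consider an $L$-run, times $i_0\le i_1$, and $\tau\ge1/L$. Let $I$ be the set of pairs $(i,j)$ with $i_0\le i<i_1$ and $s_i^j\ge\tau$. If $A\subseteq X$ contains $X_i^j$ for all $(i,j)\in I$, then
\[
\sum_{x\in A}\big(f_x(\Ccal_{i_0})-f_x(\Ccal_{i_1})\big)\ge\sum_{(i,j)\in I}|X_i^j|\,(s_i^j)^2-4\tau(i_1-i_0)\size{A}.
\]
\end{lemma}
\begin{proof}
Fix a nonempty cluster $X_i^j$ with mean $y$, and let $c=\Ccal_i^j$ and $c'=\Ccal_{i+1}^j$. For $x\in X_i^j$, by \eqref{eq:lip},
\begin{equation}\label{eq:point}
f_x(\Ccal_i)-f_x(\Ccal_{i+1})\ge\Delta(x,c)-\Delta(x,c')\ge-2s_i^j .
\end{equation}
If $(i,j)\notin I$, each point of $A$ in this cluster thus contributes at least $-2\tau$.

If $(i,j)\in I$, the whole cluster lies in $A$, and by \eqref{eq:mean} it contributes at least $|X_i^j|(\Delta(y,c)-\Delta(y,c'))$. Let $\bar c$ be a point on the segment from $c$ to $y$ within distance $\tau$ of $c'$. Then $\Delta(y,c)-\Delta(y,\bar c)\ge\Delta(c,\bar c)$. Replacing $\bar c$ by $c'$ on both sides and using \eqref{eq:lip} gives $\Delta(y,c)-\Delta(y,c')\ge(s_i^j)^2-4\tau$. Now sum over $i$ and $j$.
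\end{proof}

\begin{lemma}\label{lem:witness}
Let $L\ge L_0$ and $M=L^3$. In every $F(L)$-run there are times $u\le t\le F(L)-M$, a point $x\in K$, and a number $0<\theta\le1/M$ with $\theta^{k+3}\ge1/F(L)$, such that
\[
f_x(\Ccal_u)\ge f_x(\Ccal_t)+\theta
\qquad\text{and}\qquad
f_x(\Ccal_{i+1})\le f_x(\Ccal_i)+\theta^{k+3}\quad\text{for }t\le i<t+M.
\]
\end{lemma}
\begin{proof}
Let $h=kM+1$, $\kappa=3k+10$ and $m_1=M$. For $\ell\in[h]$ define
\[
A_\ell=(4m_\ell^2)^{kd},\qquad R_\ell=2hMA_\ell,\qquad m_{\ell+1}=R_\ell^{\,\kappa^{kR_\ell+1}}.
\]
Since $16kd\le L\le m_\ell^{1/3}$, we have $R_\ell\le m_\ell^{6kd}\le2^{m_\ell/2}$. Also $\log_2m_{\ell+1}\le2^{R_\ell^2}$, so $m_{\ell+1}\le\tow_3(m_\ell)$. Hence $R_h\le m_{h+1}\le\tow_{3h+1}(L)\le F(L)$.

\emph{Step 1: a time that is a return at every scale.}
Divide $K$ into $(4m_\ell^2)^d$ equal subcubes. The \emph{$\ell$-type} of a tuple of centers lists the subcube of each center. There are $A_\ell$ types. By \eqref{eq:lip}, the values of any $f_x$ at two tuples of the same $\ell$-type differ by at most $1/(2m_\ell^2)$.

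Call $v\in\{M,2M,\dots,R_h\}$ \emph{$\ell$-bad} if there is no multiple $u\ge0$ of $M$ with $v-R_\ell\le u<v$ such that $\Ccal_u$ and $\Ccal_v$ have the same $\ell$-type. Two $\ell$-bad times of the same type are more than $R_\ell$ apart. So the number of $\ell$-bad times is at most
\[
A_\ell\lceil R_h/R_\ell\rceil<2A_\ell R_h/R_\ell=R_h/(hM).
\]
There are $R_h/M$ candidates, so some $v$ is not $\ell$-bad for any $\ell\in[h]$. Fix it, and let $t=v-M$.

\emph{Step 2: a gap in the displacements.}
There are only $kM<h$ numbers $s_i^j$ with $t\le i<v$. So for some $\ell\in[h]$, none of them lies in $[1/m_{\ell+1},1/m_\ell)$. Write $m=m_\ell$ and $R=R_\ell$. Let $u\le t$ be a time with $v-u\le R$ such that $\Ccal_u$ and $\Ccal_v$ have the same $\ell$-type.

There are at most $kR$ numbers $s_i^j$ with $u\le i<v$. So they all avoid one of the intervals $[R^{-\kappa^{a+1}},R^{-\kappa^{a}})$, $a=0,\dots,kR$. Denote this interval by $[\tau,\sigma)$. Then
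\[
\sigma\le1/R,\qquad \tau=\sigma^\kappa\ge1/m_{\ell+1}\ge1/F(L),\qquad 4\tau R\le\sigma^2/4,\qquad \sigma^2\le1/(2m^2).
\]
Call a pair $(i,j)$ with $u\le i<v$ \emph{large} if $s_i^j\ge\tau$. Every large pair has $s_i^j\ge\sigma$, and every large pair with $i\ge t$ has $s_i^j\ge1/m$.

\emph{Step 3: finding the point.}
Let $Z$ be the union of the clusters $X_i^j$ over all large pairs, and let $Y\subseteq Z$ be the union over the large pairs with $i\ge t$. Some center moves at least $\delta\ge\tau$ at time $t$, so $Y$ is nonempty.

Lemma~\ref{lem:descent} gives $\sum_{x\in Y}(f_x(\Ccal_t)-f_x(\Ccal_v))\ge(1/m^2-\sigma^2/4)\size{Y}$. Replacing $\Ccal_v$ by $\Ccal_u$ loses at most $1/(2m^2)$ per point, so
\[
\sum_{x\in Y}\big(f_x(\Ccal_t)-f_x(\Ccal_u)\big)\ge\tfrac34\sigma^2\size{Y}.
\]
Every point of $Z\setminus Y$ lies in the cluster of a large pair with $i<t$. Hence Lemma~\ref{lem:descent} also gives
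\[
\sum_{x\in Z}\big(f_x(\Ccal_u)-f_x(\Ccal_t)\big)\ge\sigma^2\size{Z\setminus Y}-\tfrac14\sigma^2\size{Z}.
\]
Adding the two inequalities,
\[
\sum_{x\in Z\setminus Y}\big(f_x(\Ccal_u)-f_x(\Ccal_t)\big)\ge\tfrac34\sigma^2\size{Z\setminus Y}+\tfrac12\sigma^2\size{Y}.
\]
The right side is positive, so $Z\setminus Y$ is nonempty, and some $x\in Z\setminus Y$ has $f_x(\Ccal_u)-f_x(\Ccal_t)\ge\frac34\sigma^2\ge\sigma^3$. Let $\theta=\sigma^3$, so that $\theta^{k+3}=\tau/\sigma\ge2\tau$. Since $x\notin Y$, inequality \eqref{eq:point} shows that $f_x$ increases by at most $2\tau$ in each step between $t$ and $v$.
\end{proof}

Next we turn this point into an equation. For $c\in K$ let $\varphi(c)=(1,c,\norm{c}^2)\in\mathbb R^{d+2}$, and let
\[
\Phi(\Ccal)=\varphi(\Ccal^1)\otimes\dots\otimes\varphi(\Ccal^k).
\]
Note that $\norm{\Phi(\Ccal)}\le2^k$. Let $\Scal$ be the space of symmetric tensors in $(\mathbb R^{d+2})^{\otimes k}$, which has dimension $D$. An $L$-run is \emph{$r$-flat} if there are orthonormal $w_1,\dots,w_r\in\Scal$ with $\size{\ip{w_a}{\Phi(\Ccal_i)}}\le1/L$ for all $a\in[r]$ and $0\le i\le L$.

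\begin{lemma}\label{lem:flat}
Let $L\ge L_0$ and $r<D$. If there is an $r$-flat $F(L)$-run, then there is an $(r+1)$-flat $L$-run.
\end{lemma}
\begin{proof}
Take $M,u,t,x,\theta$ from Lemma~\ref{lem:witness}, and let $\eta=M\theta^{k+3}\le\theta^k/M^2$. For $t\le i\le t+M$ let $\lambda_i=\min_{t\le i'\le i}f_x(\Ccal_{i'})$. This sequence is nonincreasing, and $0\le f_x(\Ccal_i)-\lambda_i\le\eta$.

For $\lambda\in[0,\lambda_t]$ let $P(\lambda)=(\norm{x}^2-\lambda,\,-2x,\,1)^{\otimes k}\in\Scal$. Then $\norm{P(\lambda)}\le3^k$ and
\[
\ip{P(\lambda)}{\Phi(\Ccal)}=\prod_{j\in[k]}\big(\Delta(x,\Ccal^j)-\lambda\big).
\]
For $\Ccal=\Ccal_u$ every factor is at least $\theta$. For $\Ccal=\Ccal_i$ and $\lambda=\lambda_i$ every factor lies in $[0,1]$, and one is at most $\eta$. Therefore
\[
\ip{P(\lambda)}{\Phi(\Ccal_u)}\ge\theta^k,\qquad \size{\ip{P(\lambda_i)}{\Phi(\Ccal_i)}}\le\eta .
\]

Let $Q(\lambda)$ be the component of $P(\lambda)$ orthogonal to $w_1,\dots,w_r$. By flatness, replacing $P$ by $Q$ changes each of these inner products by at most $3^kD/F(L)\le\eta$. It follows that $\norm{Q(\lambda)}\ge(\theta^k-\eta)/2^k\ge\theta^k/2^{k+1}$. So the unit vector $q(\lambda)=Q(\lambda)/\norm{Q(\lambda)}$ is well defined, and
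\begin{equation}\label{eq:q}
\size{\ip{q(\lambda_i)}{\Phi(\Ccal_i)}}\le\frac{2^{k+2}\eta}{\theta^k}\le\frac{2^{k+2}}{M^2}\le\frac1{4L}.
\end{equation}

We claim that the curve $q$ has length at most $6kD$. In an orthonormal basis of $\Scal$, each coordinate of $q$ has the form $g/\sqrt G$, where $g$ and $G=\norm{Q}^2>0$ are polynomials in $\lambda$ of degrees at most $k$ and $2k$. Its derivative has the sign of $2g'G-gG'$, which has degree less than $3k$. So the coordinate consists of at most $3k$ monotone pieces with values in $[-1,1]$, and its total variation is at most $6k$. Summing over the $D$ coordinates proves the claim.

Split $[t,t+M]$ into $L^2$ consecutive intervals of length $L$. Since $\lambda_i$ is monotone, the corresponding ranges of $\lambda$ have disjoint interiors. So on one of the intervals, say $[t',t'+L]$, all the vectors $q(\lambda_i)$ are within $6kD/L^2$ of $w_{r+1}=q(\lambda_{t'})$. By \eqref{eq:q}, for every $i$ in this interval,
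\[
\size{\ip{w_{r+1}}{\Phi(\Ccal_i)}}\le\frac1{4L}+\frac{2^k\cdot6kD}{L^2}\le\frac1L .
\]
The vectors $w_1,\dots,w_{r+1}$ are orthonormal, so $\Ccal_{t'},\dots,\Ccal_{t'+L}$ is an $(r+1)$-flat $L$-run.
\end{proof}

\begin{lemma}\label{lem:norun}
There is no $F^{(D)}(L_0)$-run.
\end{lemma}
\begin{proof}
Every run is $0$-flat, so $D$ applications of Lemma~\ref{lem:flat} would give a $D$-flat $L_0$-run. Its vectors $w_1,\dots,w_D$ form a basis of $\Scal$. Expanding the unit vector $e=(1,0,\dots,0)^{\otimes k}$ in this basis gives $1=\ip{e}{\Phi(\Ccal_0)}\le D/L_0<1$, a contradiction.
\end{proof}

\paragraph{Putting everything together}
It remains to connect executions of the algorithm with runs.

\begin{theorem}\label{thm:upper}
Let $U(k,d,\eps)=F^{(D+1)}(L_0)$. The following holds for every dataset in $[0,1]^d$, all initial centers in $[0,1]^d$, and all learning rates.
\begin{enumerate}
\item With full batches, Algorithm~\ref{alg} stops within $U(k,d,\eps)$ iterations.
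\item With any batch size $b\ge1$, and for every integer $a\ge1$, it stops within $a\cdot U(k,d,\eps)$ iterations with probability at least $1-2^{-a}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L=F^{(D)}(L_0)$. With full batches, $L$ iterations without stopping would form an $L$-run, so the first claim follows from Lemma~\ref{lem:norun}.

For the second claim we choose a reference dataset $X'$, depending only on $X$ and $b$. Call an iteration \emph{good} if its batch consists of points of $X'$, and the mean of every nonempty $B_i^j$ is within $1/L$ of the mean of the corresponding cluster of $X'$. Then $L$ consecutive good iterations without stopping would form an $L$-run for $X'$. We show that, given any history, an iteration is good with probability at least $2^{-L^4}$. Let $R=4kL^2$.

Suppose that $b\ge2kR$, and take $X'=X$. Call a cluster \emph{light} if it holds less than an $R/b$ fraction of $X$. The batch avoids all light clusters with probability at least $(1-kR/b)^b\ge4^{-kR}$. Conditioned on this event, the samples are independent and uniform on the other clusters, and each of these is hit by a sample with probability at least $R/b$. By Lemma~\ref{lem:sample} and a union bound, the iteration then fails to be good with probability at most $2kL^2/R=1/2$. So it is good with probability at least $4^{-kR}/2\ge2^{-L^4}$.

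Suppose that $b<2kR$, so that $b\le L^3$. Divide $K$ into $L^d$ subcubes of diameter $1/L$, and let $X'$ consist of the points of $X$ in a most populated subcube. The iteration is good whenever the whole batch falls in $X'$. This has probability at least $L^{-db}\ge L^{-8k^2dL^2}\ge L^{-L^3}\ge2^{-L^4}$.

In both cases, each block of $L$ iterations stops the algorithm with conditional probability at least $2^{-L^5}$. Hence each block of $L2^{L^5}\le F(L)$ iterations stops it with conditional probability at least $1/2$.
\end{proof}

\section{Main results: the lower bound}
\label{sec:lower}
We now show that $U(k,d,\eps)$ cannot be replaced by an elementary function. Symbols introduced in Section~\ref{sec:upper} are reused here with new meanings.

\paragraph{Proof outline}
We make a center follow a closed path of $2N$ steps by offering it heavier and heavier points. For the first $N$ steps it zigzags at constant speed. Then its steps shrink geometrically, so that a push of size $2^{-\Omega(N)}$ is enough to free it from its last heavy point. It then falls back to the start of the path. The push comes from much heavier centers on the next level. Because it is so small, they can supply it by zigzagging for $2^{\Omega(N)}$ steps. Each level has two centers, half a period apart, so one of them is always zigzagging. Thus every two centers add one exponential.

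\paragraph{Section preliminaries}
We first describe the motion in a simpler planar model. A \emph{plan} of length $T$ consists of $k-2$ \emph{tokens} and a tuple of \emph{sites}. Token $j$ has a position $z_i^j$ in the unit disc at each time $0\le i\le T$. A site is a point $a$ in the unit disc with a radius $\rho_a\in[0,1]$ and a \emph{rank} in $\{0,\dots,H-1\}$. For $\mu\in(0,1]$, consider the quantity
\[
\Delta(a,z_i^j)-\min\Big\{\rho_a^2,\ \min_{j'\ne j}\Delta(a,z_i^{j'})\Big\}.
\]
Token $j$ \emph{takes} $a$ at time $i$ if it is at most $-\mu$, and \emph{misses} $a$ if it is at least $\mu$. The plan is \emph{valid with margin $\mu$} if for every time $i<T$ and every token $j$ there is a rank $h$ such that:
\begin{enumerate}
\item The token misses all sites of rank above $h$, and takes or misses each site of rank $h$.
\item It takes at least one site of rank $h$, and the mean of the sites of rank $h$ that it takes is $z_{i+1}^j$.
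\end{enumerate}

The next lemma turns a valid plan into a dataset. Let $\Cbar_i$ consist of the points $(z_i^j,0)\in\mathbb R^3$ and two \emph{sinks} $(0,0,\pm2)$.

\begin{lemma}\label{lem:realize}
Consider a plan with $S$ sites, counting copies, that is valid with margin $\mu$. Let $\zeta=\mu/30$ and $G=\lceil28S/\zeta\rceil$. There is a dataset of at most $3G^H$ points in $[-2,2]^3$ with the following property. If $i<T$ and each center of $\Ccal\subseteq[-2,2]^3$ is within $\zeta$ of its counterpart in $\Cbar_i$, then each cluster of $\Ccal$ is nonempty and its mean is within $\zeta/2$ of its counterpart in $\Cbar_{i+1}$.
\end{lemma}
\begin{proof}
Place $G^H$ points at each sink. For a site $a$ of rank $h$, place $G^h$ points at each of $(a,\pm y_a)$, where $y_a=(\norm{a}^2+4-\rho_a^2)/4\in[3/4,5/4]$. The squared distance from $(a,\pm y_a)$ to the nearer sink is $\rho_a^2+y_a^2$, and to a point $(z,0)$ it is $\Delta(a,z)+y_a^2$.

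The box has diameter less than $7$. By \eqref{eq:lip}, passing from $\Cbar_i$ to $\Ccal$ changes each squared distance by at most $14\zeta<\mu/2$. So the cluster of a token contains all points of the sites it takes, and no points of the sites it misses. The points placed at a sink belong to the cluster of that sink.

Let $h$ be the rank given by validity for token $j$. The points of rank $h$ in its cluster number at least $2G^h$ and have mean $(z_{i+1}^j,0)$. The cluster has at most $2SG^{h-1}$ other points, which shift the mean by at most $7S/G$. The cluster of a sink has at most $2SG^{H-1}$ points besides those placed at the sink, and they shift its mean by at most $14S/G\le\zeta/2$.
\end{proof}

Say that a point $z$ is \emph{near} a site $a$ with margin $\mu$ if $\Delta(a,z)\le\rho_a^2-\mu$, and \emph{far} from it if $\Delta(a,z)\ge\rho_a^2+\mu$. A token that is far from a site misses it. A token that is near a site takes it if all other tokens are far from it.

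\paragraph{One cycle}
We describe the path of a token in local coordinates, which we will scale later. For an integer $t\ge5$ let
\[
N=8t,\qquad W=8N^2,\qquad \delta_p=\min\{1,(3/4)^{p-N}\},\qquad \delta=\delta_{2N-2},\qquad \beta=\tfrac32(W-1)\delta .
\]
Then $16^{-t}\le\delta\le2\cdot9^{-t}$ and $\beta\le1536\,t^29^{-t}\le1$. Let $\gamma=\beta+3\delta=\frac32(W+1)\delta$. The path is
\[
u_p=\begin{cases}
(\beta+3,\ p-N)&0\le p\le N,\ p\text{ even},\\
(\beta+\frac72,\ p-N)&0\le p\le N,\ p\text{ odd},\\
(\beta+3\delta_p,\ 0)&N\le p\le2N-2,\\
(\beta+\frac32\delta,\ 0)&p=2N-1.
\end{cases}
\]
It comes with the following sites, in three consecutive ranks.
\begin{itemize}
\item \emph{Low rank.} An \emph{anchor} at $u_0$, with radius $2N$.
\item \emph{Middle rank.} For $1\le p\le2N-2$, there are $1000^p$ copies of a \emph{chain site} $a_p$ with squared radius $\frac32\delta_p^2$. Its location is defined recursively by
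\begin{equation}\label{eq:chain}
a_p=u_p+\sum_{p'\in\{p-2,p-1\},\ p'\ge1}1000^{p'-p}(u_p-a_{p'}).
\end{equation}
\item \emph{High rank.} A \emph{gate} $g=(0,W)$ with squared radius $W^2+\gamma^2+\delta^2/2$, and $W$ copies of a \emph{counterweight} $y=(\gamma,-1)$ with squared radius $1+\delta^2/2$.
\end{itemize}

\begin{lemma}\label{lem:cycle}
The following hold with margin $\delta^2/6$.
\begin{enumerate}
\item[(a)] Every $u_p$ is near the anchor.
\item[(b)] Let $p\le2N-3$. Then $u_p$ is near the chain sites $a_{p'}$ with $\size{p'-p}\le1$, whose mean is $u_{p+1}$. It is far from the other chain sites, from $y$ and from $g$.
\item[(c)] The point $u_{2N-2}$ is near $y$ and $g$, and the mean of the high-rank sites is $u_{2N-1}$.
\item[(d)] The point $u_{2N-1}$ is far from all chain sites and from $y$, and $\Delta(g,u_{2N-1})\ge W^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds since $\norm{u_p-u_0}\le N+4$.

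\emph{Chain sites.} Fix $1\le p\le2N-2$. The step from $u_{p-1}$ to $u_p$ has length $\sqrt5/2$ if $p\le N$, and $\delta_p$ otherwise. So $\norm{u_p-u_{p'}}\le1.12\,\delta_p$ when $\size{p-p'}\le1$ and $p'\le2N-2$. For every other $p'$ we have $\norm{u_p-u_{p'}}\ge1.31\,\delta_p$:
\begin{itemize}
\item If $p'=2N-1$, the first coordinates differ by at least $3\delta_p-\frac32\delta\ge\frac32\delta_p$.
\item If $p,p'\le N$, the second coordinates differ by at least $2$.
\item If $N\le p,p'\le2N-2$, the first coordinates differ by at least $3(1-\frac9{16})\delta_p=\frac{21}{16}\delta_p$.
\item Otherwise one index is below $N$ and the other is above it. If the smaller one is $N-1$, the two coordinates differ by at least $\frac54$ and $1$. If not, the second coordinates differ by at least $2$.
\end{itemize}
By induction, $\norm{a_p-u_p}\le\delta_p/100$. Indeed, since $\delta_{p-1}\le\frac43\delta_p$, the induction hypothesis bounds each vector $u_p-a_{p'}$ in \eqref{eq:chain} by $3\delta_p$. So $\Delta(a_p,u_{p'})$ is at most $(1.13\,\delta_p)^2$ in the first situation and at least $(1.3\,\delta_p)^2$ in the second. Both bounds differ from $\frac32\delta_p^2$ by more than $\delta_p^2/6$. Equation \eqref{eq:chain} says that the copies of $a_{p-2},a_{p-1},a_p$, omitting indices below $1$, have mean $u_p$. This proves all claims about chain sites.

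\emph{Counterweight.} We have $u_{2N-2}=(\gamma,0)$, so $\Delta(y,u_{2N-2})=1$. For the other $p\ge N$ we have $\Delta(y,u_p)\ge1+\delta^2$. For $p<N$ the first coordinates of $y$ and $u_p$ differ by at least $2$.

\emph{Gate.} We have $\Delta(g,u_{2N-2})=W^2+\gamma^2$ and $\Delta(g,u_{2N-1})\ge W^2$. For $p\le2N-3$, the first coordinate of $u_p$ is at least $\gamma+\delta$ and the second is at most $0$, so $\Delta(g,u_p)\ge W^2+\gamma^2+\delta^2$. Finally, $(Wy+g)/(W+1)=(\frac32W\delta,0)=u_{2N-1}$.
\end{proof}

So the token closes its cycle provided that another token is closer to the gate when it reaches $u_{2N-1}$.

\paragraph{The clock}
The last level is a single token that traverses the zigzag $u_0,\dots,u_N$ once. To keep the dataset small we give it different sites, all of one rank. There are $2N$ copies of the anchor. For $1\le p\le N$ there is one site
\[
c_p=u_p+(2N+p-1)(u_p-u_{p-1}),
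\]
with squared radius $\Delta(c_p,u_{p-1})+\frac12$.

\begin{lemma}\label{lem:clock}
Let $0\le i<N$. With margin $1/2$, the point $u_i$ is near the anchors and $c_1,\dots,c_{i+1}$, and far from the other $c_p$. The mean of the sites it is near is $u_{i+1}$.
\end{lemma}
\begin{proof}
Every step of the zigzag is $(\pm\frac12,1)$, so any two steps have inner product at least $3/4$. Hence
\[
\Delta(c_p,u_i)-\Delta(c_p,u_{i+1})=\ip{u_{i+1}-u_i}{2(c_p-u_p)}+\ip{u_{i+1}-u_i}{2u_p-u_i-u_{i+1}}\ge3N-(2N+\tfrac14)\ge1 .
\]
So $u_i$ is near $c_p$ for $i\ge p-1$ and far from it for $i<p-1$. Since $c_p=(2N+p)u_p-(2N+p-1)u_{p-1}$, we have $2Nu_0+c_1+\dots+c_{i+1}=(2N+i+1)u_{i+1}$.
\end{proof}

We call all sites other than gates \emph{private}. In both constructions, the path and the private sites lie within $5N$ of the local origin, and the private sites have radii at most $5N$.

\paragraph{Connecting the levels}
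Fix integers $m\ge1$ and $t\ge5$. Let $t_1=t$, $t_{r+1}=2^{t_r}$, and $T=t_{m+1}=\tow_m(t)$. Level $r$ uses the parameter $t_r$, and we denote its values of $N,W,\beta,\delta$ by $N_r,W_r,\beta_r,\delta_{(r)}$. Define
\[
\Lambda_r=\tfrac43W_r-\beta_r-\tfrac{13}4,\qquad \ell_1=\tfrac1{10},\qquad \ell_{r+1}=\ell_r\frac{W_{r+1}}{\Lambda_{r+1}},\qquad s_r=\frac{\ell_r}{W_r}.
\]
Then $s_{r+1}\Lambda_{r+1}=\ell_r$ and $0.75\le\ell_{r+1}/\ell_r\le0.76$. Let $g_0=(0,0)$ and $g_r=g_{r-1}+(\frac53\ell_r,0)$. For each sign $\pm$, we map the local coordinates of level $r$ to the plane by
\[
\psi_r^\pm(x_1,x_2)=g_r+s_r\Big(x_1\big(-\tfrac45,\mp\tfrac35\big)+(x_2-W_r)\big(\tfrac35,\mp\tfrac45\big)\Big).
\]
This is a similarity with ratio $s_r$, and we scale radii accordingly. It satisfies
\[
\psi_r^\pm(0,W_r)=g_r,\qquad \psi_r^\pm(\tfrac43W_r,0)=g_{r-1},\qquad \psi_r^\pm(0,0)=g_r+\ell_r\big(-\tfrac35,\pm\tfrac45\big).
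\]

Each level $r\le m$ has two tokens, one for each sign. At time $i$ they are at $\psi_r^+(u_{i\bmod2N_r})$ and $\psi_r^-(u_{(i+N_r)\bmod2N_r})$. Each has its own private sites, and they share a single gate at $g_r$. The ranks of this level are $3r-3$, $3r-2$ and $3r-1$. Level $m+1$ is the clock. It is at $\psi_{m+1}^+(u_i)$ at time $i\le T$, and its sites have rank $3m$. All positions and sites lie in the right half of the unit disc, and all radii are below $1/9$.

\begin{lemma}\label{lem:valid}
This plan, of length $T$, is valid with margin
\[
\mu=\min\Big\{s_{m+1}^2/2,\ \min_{r\le m}s_r^2\delta_{(r)}^2/6\Big\}.
\]
\end{lemma}
\begin{proof}
\emph{Private sites.} The horizontal axis and the vertical lines through the points $g_r$ divide the plane into regions. The point $\psi_r^\pm(0,0)$ is at distance at least $\frac35\ell_r$ from the boundary of its region. The corresponding token and its private sites stay within $5N_rs_r\le\ell_r/64$ of this point, and these sites have radii at most $\ell_r/64$. Different tokens occupy different regions. So every token is far from the private sites of all other tokens.

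\emph{Gates.} Fix $r\le m$. We write the parameters of level $r$ without subscripts, and those of level $r+1$ with primes. The gate $g_r$ has radius at most $1.01\,\ell$. Tokens of levels below $r$ lie to the left of $g_{r-1}$, and tokens of levels above $r+1$ lie to the right of $g_{r+1}$. They are at distance at least $\frac54\ell$ from $g_r$, so they are far from it.

In the local coordinates of either token of level $r+1$, the gate $g_r$ is the point $(\Lambda'+\beta'+\frac{13}4,\,0)$. Since every $N_r$ is even, the path index of each token has the same parity as the time.

At an even time, the tokens of level $r+1$ have first coordinate at most $\beta'+3$. Their squared distance from $g_r$ is therefore at least
\[
s'^2\big(\Lambda'+\tfrac14\big)^2\ge s^2W^2\Big(1+\frac1{2\Lambda'}\Big)\ge s^2W^2(1+5\delta^2)\ge s^2(W^2+\gamma^2+\delta^2).
\]
Here we used $s'\Lambda'=sW$, then $10\Lambda'\delta^2\le10\cdot(700\cdot4^{t_r})\cdot(4\cdot81^{-t_r})\le1$, and then $\gamma\le2W\delta$. So at even times these tokens are far from $g_r$.

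At an odd time, one token of level $r+1$ has an odd path index below $N'$. As $\Lambda'\ge8N'^2$, its squared distance from $g_r$ is at most
\begin{equation}\label{eq:steal}
s'^2\Big(\big(\Lambda'-\tfrac14\big)^2+N'^2\Big)\le s'^2(\Lambda'^2-1)\le\ell^2-\mu .
\end{equation}

\emph{Validity.} For the clock, take $h=3m$ and apply Lemma~\ref{lem:clock}. Now consider a token of level $r\le m$ with path index $p$. It misses all sites of higher levels and the private sites of its partner. The sites of lower levels have lower ranks than its own sites, and are irrelevant.

If $p\le2N-3$, take $h=3r-2$ and apply Lemma~\ref{lem:cycle}(b).

If $p=2N-2$, the time is even and the partner has index $N-2$. So all other tokens are far from $g_r$. Take $h=3r-1$ and apply Lemma~\ref{lem:cycle}(c).

If $p=2N-1$, the time is odd. By Lemma~\ref{lem:cycle}(d), the token misses its chain sites and counterweights, and its squared distance from $g_r$ is at least $\ell^2$. By \eqref{eq:steal} it misses $g_r$ as well. Take $h=3r-3$. The token takes its anchor, which is its next position.
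\end{proof}

\paragraph{Putting everything together}
At every time one of the two tokens of level $1$ is on its zigzag, and this keeps the algorithm from stopping.

\begin{theorem}\label{thm:lower}
Let $k\ge5$, $d\ge3$ and $t\ge5$ be integers, let $0<\eps\le10^{-10}d/t^4$, and let $T=\tow_{\lfloor(k-3)/2\rfloor}(t)$. There are a dataset of $T^{O(k)}$ points in $[0,1]^d$ and $k$ initial centers such that:
\begin{enumerate}
\item Lloyd's algorithm with the movement test does not stop during its first $T$ iterations, and no cluster is empty in these iterations.
\item With probability at least $0.99$, the same holds for Algorithm~\ref{alg} with learning rate $1$ and any batch size $b\ge b_0$, where $b_0=T^{O(k)}$.
\end{enumerate}
The constants in the $O$-notation are absolute.
\end{theorem}
\begin{proof}
Use the plan above with $m=\lfloor(k-3)/2\rfloor$. It has $2m+1$ tokens. If $k$ is even, add a token that rests at $(-\frac12,0)$ on a site of radius $\frac1{10}$ and rank $0$. This keeps the plan valid, and there are now $k-2$ tokens.

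For all $r$ we have $W_r\le512T^2$ and $\ell_r\ge(3/4)^m/10\ge1/(10T)$. For $r\le m$ we have $t_r\le\log_2T$, so $\delta_{(r)}\ge T^{-4}$ and $1000^{2N_r}\le T^{160}$. Hence $1/\mu$ and the number of sites are $T^{O(1)}$. There are $3m+1$ ranks, so Lemma~\ref{lem:realize} gives a dataset of size $n=T^{O(k)}$.

Start from $\Cbar_0$. By induction and Lemma~\ref{lem:realize}, the centers of Lloyd's algorithm are within $\zeta$ of $\Cbar_i$ at every time $i\le T$. The induction also works for mini-batches, as long as every cluster receives a sample and every batch mean is within $\zeta/2$ of its cluster mean. Each cluster holds at least a $1/n$ fraction of the data. By Lemma~\ref{lem:sample}, this requirement fails during the first $T$ iterations with probability at most $kT\big(e^{-b/n}+400n/(b\zeta^2)\big)$. This is below $0.01$ for all $b\ge b_0$, for some $b_0=T^{O(k)}$.

At each time, one token of level $1$ has path index below $N_1$, and so moves at least $s_1=1/(5120t^2)$. The corresponding center moves at least $s_1-2\zeta\ge s_1/2$. Finally, scale $[-2,2]^3$ to $[0,1]^3$, repeat each coordinate $\lfloor d/3\rfloor\ge d/5$ times, and pad with zeros. This map is a similarity, so it preserves the assignments and the updates. In each of the first $T$ iterations, some squared displacement is then at least $ds_1^2/320>10^{-10}d/t^4\ge\eps$.
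\end{proof}

Replicating the dataset changes neither the means nor the distribution of a batch. So the second claim also holds for inputs that are arbitrarily larger than the batch. In the other direction, Observation~\ref{obs:warm} shows that $T$ iterations of Lloyd's algorithm without stopping require $n\ge T\eps/d$. For fixed $k$ and $\eps=10^{-10}d/t^4$, the size of our instances is therefore optimal up to a polynomial.

\section{Application to sklearn}
\label{sec:sklearn}
The \texttt{KMeans} class of sklearn runs Lloyd's algorithm with the movement test. Its threshold is $\eps=\texttt{tol}\cdot v$, where $v$ is the average variance of the coordinates of the data. The \texttt{MiniBatchKMeans} class offers the same test as an option. Both classes also cap the number of iterations, and both relocate centers whose clusters are empty or, for mini-batches, very small.

Theorem~\ref{thm:upper} applies to executions in which no center is relocated. It shows that the tolerance alone bounds the number of iterations, and that for data in $[0,1]^d$ the bound depends on the data only through $v$. Theorem~\ref{thm:lower} applies to \texttt{KMeans} with the cap removed and with exact arithmetic, since no cluster in our construction is empty. As $v\le1/4$ for data in $[0,1]^d$, it suffices that $\texttt{tol}\le10^{-10}d/t^4$. In the worst case, then, the tolerance is no substitute for the cap.

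Both theorems also hold, with the same proofs, if the test uses the largest squared displacement instead of the sum. In contrast, if each squared displacement is weighted by the fraction of the data in its cluster, then \eqref{eq:warm} shows that Lloyd's algorithm stops within $d/\eps+1$ iterations.

We leave open whether the true worst case is a tower or an iterated tower, and whether it is elementary when $d\le2$.

\end{document}
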